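# Tangent Bundle Networks in Estimated Frames: from Cellular Sheaves to Frame Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tangent bundle neural network (TNN) is implemented on a point cloud by estimating a frame at each point through local PCA and applying a non-linearity to the coordinates in that frame. The convergence theorem of Battiloro, Wang, Riess, Di Lorenzo and Ribeiro needs this non-linearity to commute with sampling, which entrywise tanh and ReLU do not. We determine the limit without that requirement, for all Lipschitz activations, square-integrable inputs, and filters that need not be lowpass. The limit is a network on the orthonormal frame bundle, and it has a transition at the PCA scale $\epsilon_{\rm PCA}\asymp n^{-2/(d+4)}$. Below this scale the frames are uniformly distributed, at this scale they are eigenframes of a shifted Gaussian matrix, and above it they align with the extrinsic curvature. We give explicit error bounds. For activations that do not depend on the frame, the limit is the TNN itself, at all scales above connectivity, and the bound gives the rate $(\log n/n)^{2/(d+4)}$.

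**Index Terms.** Tangent Bundle Neural Networks, Sheaf Neural Networks, Local PCA, Frame Bundles, Homogenization

## I. Introduction

Convolutional architectures on manifolds are designed in the continuum and computed on finitely many points. Convergence theorems identify the continuous model that such a computation approximates. For scalar signals the non-linearity plays no part in this question, because a function of a sampled value is the sampled value of a function. Vector fields are different. They are stored as coordinates in frames estimated from the data, and an entrywise non-linearity depends on those frames. The estimated tangent spaces converge, but the frames inside them need not. This paper identifies their effect on the limit.

### A. Related Works

Singer and Wu approximated the Connection Laplacian through local PCA and orthogonal alignment [2], and proved spectral convergence [3]. Building on this, Battiloro et al. introduced TNNs [1]. Their Theorem 1 states that, for lowpass, Lipschitz, non-amplifying filters, the discretized network converges in probability to the TNN along some sequence of scales. It gives no rate, and its proof exchanges the non-linearity with the sampling operator.

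The closest later work is by Tandon et al. [4]. It treats Hilbert bundles and, in finite rank, allows square-integrable inputs and bounded continuous filters. Its sheaves use the exact fibers and parallel transports, and its activation acts in a basis fixed with the continuous model. For scalar networks, rates appear in [5], [6]. The exponent in [5] is $2/(d+6)$, for bandlimited inputs. For scalar eigenpairs, the exponent $2/(d+4)$ is obtained in [7].

Several of our ingredients have precedents. The frame dependence of entrywise activations is well known in gauge equivariant learning [8]. Álvarez-Vizoso, Kirby and Peterson found the curvature operator that governs the population covariance of a small ball [9], and we rederive their expansion with a kernel. Gaussian matrix limits for PCA with equal or nearly equal eigenvalues are classical [10], [11]. Keeping an oscillating variable in the limit is the idea of two-scale convergence [12]. Our linear estimates use local averaging in the spirit of [13] and the Aubin–Nitsche duality argument from finite elements.

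### B. Contributions

We strengthen [1, Theorem 1] in three ways.

1. We find the limit for activations applied in the estimated frames. This case is not covered by [1] or [4], and the limit is in general not a TNN.
2. We cover the finite impulse response architecture implemented in [1]. We also show that a filter's response at infinite frequency decides whether it turns a frame-dependent signal back into a vector field.
3. We replace the unspecified scales by all graph and PCA scales above connectivity, with no relation between the two. Our error bounds include the estimation of tangent spaces and transports.

### C. Paper Outline

Section II fixes notation and Section III defines the limit architecture. Section IV states the convergence theorem, Section V compares the limit with TNNs, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminary Definitions

### A. Manifolds and Frames

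Let $\mathcal M\subset\mathbb R^p$ be a smooth compact $d$-dimensional manifold without boundary, with volume $|\mathcal M|$ and uniform probability measure $\mu$. We write $T_x\subset\mathbb R^p$ for the tangent space and $P_x$ for the orthogonal projection onto it. We set $P^\perp=I-P$ and $B(x,\rho)=\{y\in\mathcal M:|y-x|\le\rho\}$. The frames at $x$ form the set
$$\mathrm{Fr}_x=\{O\in\mathbb R^{p\times d}:O^TO=I,\ OO^T=P_x\}.$$

Let $\mathrm{II}$ be the second fundamental form. Define the symmetric operator $W_x$ on $T_x$ by
$$v\cdot W_xv'=\mathrm{II}(v,v')\cdot\operatorname{tr}\mathrm{II}.$$
On a hypersurface, $W_x$ is the shape operator multiplied by its trace.

### B. Tangent Bundle and Frame Bundle Signals

Tangent bundle signals are vector fields in $L^2(\mu)$, with norm $\|\cdot\|$. Let $\Delta$ be the Connection Laplacian and put $L=-\Delta\ge0$. Its eigenvalues are $\lambda_k$, with orthonormal eigenfields $\phi_k$.

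**Definition 1 (Frame Bundle Signal).** A frame bundle signal is a measurable map $\Phi(x,O)\in\mathbb R^d$, defined for $O\in\mathrm{Fr}_x$, such that
$$b_\Phi(x)=\sup_O|\Phi(x,O)|+\operatorname{Lip}\Phi(x,\cdot)$$
belongs to $L^2(\mu)$. The *lift* of a vector field $F$ is $F^\sharp(x,O)=O^TF(x)$.

Thus $\Phi$ is a lift exactly when $O\Phi(x,O)$ does not depend on $O$.

## III. Frame Bundle Convolutional Filters

### A. Frame Laws

An *ordered eigenframe* of a symmetric operator is an orthonormal eigenbasis listed by non-increasing eigenvalue. Let $Z$ be a standard Gaussian in the space of traceless symmetric operators on $T_x$, with the Frobenius inner product.

**Definition 2 (Frame Law).** For $0\le\beta<\infty$, $\nu_x^\beta$ is the law of the ordered eigenframe of $Z-\beta W_x$, with independent fair signs on its columns. The law $\nu_x^\infty$ is uniform on the ordered eigenframes of $-W_x$.

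Here "uniform" means invariant under the orthogonal maps that commute with $W_x$, which act transitively on these frames. The law $\nu_x^0$ is the Haar law on $\mathrm{Fr}_x$. The *frame average* of $\Phi$ is the vector field
$$\mathsf A^\beta\Phi(x)=\int O\,\Phi(x,O)\,d\nu_x^\beta(O).$$

### B. Frame Bundle Filters

We identify a filter with its frequency response, a bounded continuous function $h:[0,\infty)\to\mathbb R$.

**Definition 3 (Settling and Regular Filters).** A filter is *settling* if $h(\infty)=\lim_{\lambda\to\infty}h(\lambda)$ exists. Equivalently, $h(\lambda)=g(1/(1+\lambda))$ with $g\in C[0,1]$. It is *regular* if $g\in C^2[0,1]$. We write $h_0=h-h(\infty)$.

The filters of [1, Theorem 1] are Lipschitz Laplace transforms of functions, so they are settling with $h(\infty)=0$.

**Definition 4 (Frame Bundle Filter).** A settling filter acts on frame bundle signals by
$$h^\beta\Phi=h(\infty)\Phi+\big(h_0(L)\mathsf A^\beta\Phi\big)^\sharp.\tag{1}$$

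The frame average is filtered by $h(L)$, and the deviation from it is multiplied by $h(\infty)$. In particular, $h^\beta F^\sharp=(h(L)F)^\sharp$.

### C. Frame Bundle Neural Networks

**Definition 5 (Activation).** An activation is a map $\sigma(O,f)\in\mathbb R^d$, defined for $f\in\mathbb R^d$ and all $p\times d$ matrices $O$ with orthonormal columns, such that
$$|\sigma(O,f)-\sigma(O',f')|\le C\big(|f-f'|+(1+|f|)\|O-O'\|\big).\tag{2}$$
It is *frame-independent* if $O\sigma(O,O^Tv)$ depends only on $v$ and the range of $O$.

A Lipschitz function $\varphi:\mathbb R\to\mathbb R$, applied to each coordinate, gives two examples.

- The *ambient* activation $O^T\varphi(Of)$ is frame-independent. When $\varphi$ preserves the tangent spaces, it represents the non-linearity of the continuous TNN in [1].
- The *entrywise* activation $\varphi(f)$ is the one used in the discretized networks of [1].

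**Definition 6 (Frame Bundle Neural Network).** An FNN with parameter $\beta$, depth $N$ and finitely many channels is defined by $\Phi_0^q=(F^q)^\sharp$ and
$$\Phi_{l+1}^u(x,O)=\sigma_l\Big(O,\sum_q\big((h_l^{u,q})^\beta\Phi_l^q\big)(x,O)\Big),\qquad 0\le l<N.\tag{3}$$

If the activations are frame-independent, every $\Phi_l^u$ is a lift. Then (3) is a TNN with filters $h_l^{u,q}(L)$. It does not depend on $\beta$, and it makes sense for all bounded continuous filters.

## IV. Discretization in Space and Time

### A. Discretization in the Space Domain

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$, and let $d$ be known, as in [1, Theorem 1]. Put $s=\sqrt{\epsilon_n}$ for the graph radius and $r=\sqrt{\epsilon_{\rm PCA}}$ for the PCA radius. The scales are *admissible* if
$$s,r\to0,\qquad \gamma_n:=\Big(\frac{\log n}{n\min(s,r)^d}\Big)^{1/2}\to0.\tag{4}$$
The graph kernel $\eta$ and the PCA kernel $K$ are Lipschitz on $[0,1]$, positive on $[0,1)$, and zero on $(1,\infty)$.

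We use the sheaf of [1], [2]. With $m=nr^d/|\mathcal M|$ and $z_{ij}=(x_j-x_i)/r$, let
$$\Sigma_i=\frac1m\sum_jK(|z_{ij}|)z_{ij}z_{ij}^T.\tag{5}$$
The columns of $O_i$ are the first $d$ ordered eigenvectors of $\Sigma_i$. They are selected by a fixed measurable rule and then multiplied by independent fair signs. Let $O_{ij}=O_{ji}^T$ be an orthogonal polar factor of $O_i^TO_j$. Set
$$w_{ij}=\eta(|x_i-x_j|/s),\quad \deg(i)=\sum_jw_{ij},\quad \tilde w_{ij}=\frac{w_{ij}}{\deg(i)\deg(j)},\quad \operatorname{ndeg}(i)=\sum_j\tilde w_{ij}.$$
The Sheaf Laplacian is $\Delta_n=-L_n$, where
$$(L_nf)_i=\frac{1}{\kappa s^2\operatorname{ndeg}(i)}\sum_j\tilde w_{ij}(f_i-O_{ij}f_j).\tag{6}$$
Here $\eta_0=\int_{\mathbb R^d}\eta(|z|)dz$ and $\kappa=(2d\eta_0)^{-1}\int_{\mathbb R^d}\eta(|z|)|z|^2dz$. The constant $\kappa$ is omitted in [1], and omitting it replaces $L$ by $\kappa L$ in the limit. The operator $L_n$ is self-adjoint and non-negative for the weights $\operatorname{ndeg}(i)$, so $h(L_n)$ is defined.

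The discretized network (D-TNN) is
$$(f_0^q)_i=O_i^TF^q(x_i),\qquad (f_{l+1}^u)_i=\sigma_l\Big(O_i,\sum_q\big(h_l^{u,q}(L_n)f_l^q\big)_i\Big).\tag{7}$$

To compare (7) with (3), write $P_i=P_{x_i}$ and let
$$\bar O_i=P_iO_i(O_i^TP_iO_i)^{-1/2}$$
be the true frame nearest to $O_i$. If the inverse does not exist, use a fixed measurable choice of frame at $x_i$. Define
$$(\Omega\Phi)_i=\Phi(x_i,\bar O_i),\qquad \Omega F=\Omega F^\sharp,\qquad \|f\|_n^2=\frac1n\sum_i|f_i|^2.$$
Finally, with integrals over $\mathbb R^d$, put
$$\zeta_n=s^2+r^2+\gamma_n,\qquad \beta_n=\frac{\int K(|z|)|z|^4dz}{\big(8d(d+2)\int K(|z|)^2|z|^4dz\big)^{1/2}}\ \sqrt m\,r^2.\tag{8}$$
Thus $\beta_n^2$ is a constant multiple of $n\epsilon_{\rm PCA}^{d/2+2}$.

**Theorem 1.** Let the scales be admissible, the inputs square-integrable, and the activations as in Definition 5. Let
$$\mathrm{err}_n(\beta)=\max_u\|f_N^u-\Omega\Phi_N^u\|_n$$
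be the distance between the D-TNN and the FNN with parameter $\beta$.

**(a)** Suppose that the filters are settling and $\beta_n\to\beta\in[0,\infty]$. If $\beta=\infty$, suppose also that either $\beta_nr^2\to0$ or $W_x$ has simple spectrum for almost every $x$. Then $\mathrm{err}_n(\beta)\to0$ in probability.

**(b)** Suppose that the filters are regular. For all large $n$, each $\beta\in[0,\infty)$ and each $t>0$, with probability at least $1-n^{-1}-t^{-2}$,
$$\mathrm{err}_n(\beta)\le Ct\Big(1+\sum_q\|F^q\|\Big)\Big[\zeta_n+\sqrt{\log n}\,\big(r^{\min(d,4)/2}+\beta_nr^2\big)+|\beta_n-\beta|\Big].\tag{9}$$
The constant depends only on $\mathcal M$, the kernels, and the network.

**(c)** Suppose that the activations are frame-independent, so that the limit is a TNN. Then convergence in probability holds for all bounded continuous filters, with no condition on $\beta_n$. For regular filters, (9) holds with the square bracket replaced by $\zeta_n$.

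*Proof.* See Appendix A. ∎

For regular filters, three choices of scale give the following rates.

| Activations | Dimension | $s=r$ | Limit | Error in probability |
|---|---|---|---|---|
| frame-independent | $d\ge1$ | $(\log n/n)^{1/(d+4)}$ | TNN | $O((\log n/n)^{2/(d+4)})$ |
| arbitrary | $d\ge2$ | $n^{-1/(d+2)}$ | FNN, $\beta=0$ | $O(n^{-1/(d+2)}\sqrt{\log n})$ |
| arbitrary | $d\ge4$ | $n^{-1/(d+4)}$ | FNN, $\beta=\beta_n$ constant | $O(n^{-2/(d+4)}\sqrt{\log n})$ |

**Remark 1.** The proof gives $\max_i\|O_i-\bar O_i\|\le C\zeta_n$ with probability at least $1-1/n$. On vector fields, $\Omega$ can therefore be replaced by the sampling operator $F\mapsto(O_i^TF(x_i))_i$ of [1]. Hence (c) contains the conclusion of [1, Theorem 1] for ambient activations.

**Remark 2.** For frame-independent activations, and for odd entrywise ones such as tanh, changing the sign of a column of $O_i$ changes the same sign in $f_i$ and in $(\Omega\Phi)_i$. For these activations the theorem holds under any sign convention.

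### B. Discretization in the Time Domain

The space-time discretized networks of [1] use responses $h(\lambda)=\sum_{k=0}^{k_0}a_ke^{-k\lambda}$. These are not lowpass unless $a_0=0$. They are always regular, because $e^{k-k/t}$ extends smoothly to $t=0$. Theorem 1 therefore applies to every fixed choice of taps, with $h(\infty)=a_0$.

## V. Consistency with Tangent Bundle Neural Networks

The continuous model in [1] asks a coordinatewise map $\varphi$ to preserve every tangent space. On a closed hypersurface, this forces $\varphi$ to be linear. Indeed, every hyperplane through the origin is a tangent space, so $\varphi(v)$ is parallel to $v$ for all $v\neq0$. Taking $v=(t,1,0,\dots,0)$ gives $\varphi(t)=t\varphi(1)$. We now describe what replaces that model for non-linear entrywise activations.

**Proposition 1 (Effective Non-Linearity).** Suppose that the filters are settling and that all filters after the first layer satisfy $h(\infty)=0$. Then the pre-activations of the FNN are the lifts of those of a TNN with the same filters and with non-linearities
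$$\bar\sigma_x^\beta(v)=\int O\sigma(O,O^Tv)\,d\nu_x^\beta(O),\qquad v\in T_x.\tag{10}$$

*Proof.* The first pre-activations are lifts. If a pre-activation is $G^\sharp$, the frame average after activation is $\bar\sigma^\beta(G)$. By (1), the next filter returns $(h(L)\bar\sigma^\beta(G))^\sharp$. ∎

For an entrywise activation and $\beta=0$, each column of $O$ is a uniform unit vector $\omega$. Hence (10) is the radial map
$$\bar\sigma^0(v)=d\,\mathbb E\big[\omega_1\varphi(|v|\omega_1)\big]\frac{v}{|v|}.$$
For ReLU, the random signs remove the even part and give $\bar\sigma^\beta(v)=v/2$ for every $\beta$. Under this sign convention, the pre-activations of a lowpass ReLU network become linear in the input as $n\to\infty$.

The next result shows that neither the frame variable nor $\beta$ can be removed from Theorem 1.

**Proposition 2 (Necessity).** Let $d\ge2$, let the scales be admissible, and consider
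$$f=h_2(L_n)\tanh\big(h_1(L_n)f_0\big)$$
with settling filters and an input $F$ such that $h_1(L)F\ne0$.

1. If $\beta_n\to\beta<\infty$, there is a vector field $V$ with $\|f-\Omega V\|_n\to0$ in probability if and only if $h_2(\infty)=0$.
2. If $W_x$ has simple spectrum almost everywhere, there are $h_1,h_2,F$ for which all the limits are vector fields and the limit for $\beta=\infty$ differs from the limit for every finite $\beta$.

*Proof.* See Appendix B. ∎

Take $h_1(\lambda)=(1+\lambda)^{-2}$ and $h_2=1$ in part 1. This is a one-layer tanh network with a lowpass, Lipschitz, non-amplifying filter, and it converges to no vector field. Part 2 applies to the torus used in the experiments of [1], whose principal curvatures satisfy $|k_1|=10$ and $|k_2|\le5$.

## VI. Conclusions

Sheaf networks built by local PCA converge to networks on the frame bundle. The PCA scale selects the law of the frames, and through it the effective non-linearity. Frame-independent activations remove this dependence.

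We do not claim that the exponents in (9) are optimal. For frame-dependent activations, one regime is not covered: $W_x$ has repeated eigenvalues on a set of positive measure and $n\epsilon_{\rm PCA}^{d/2+4}$ does not tend to zero.

## Appendix

### A. Proof of Theorem 1

Throughout, $n$ is large, $\zeta=\zeta_n$, $\gamma=\gamma_n$, and constants are uniform over $\mathcal M$. In estimates, derivatives act on ambient components. We use the norms $\|U\|_{H^j}=\|(1+L)^{j/2}U\|$, which are equivalent to the usual Sobolev norms by elliptic regularity. For a symmetric matrix $A$, $A^\circ$ denotes the traceless part of its compression to $T_x$.

Steps 1–4 approximate the discrete filters in operator norm. Steps 5 and 6 treat the random frames, and Step 7 propagates the error through the layers.

#### Step 1. Local expansions

Near $x$, write $\mathcal M$ as a graph $y=x+u+\Gamma(u)$ over $T_x$, where $\Gamma(u)=\frac12\mathrm{II}(u,u)+O(|u|^3)$. Put $u=t\omega$ with $|\omega|=1$, and
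$$\rho=t\big(1+|\Gamma(t\omega)/t|^2\big)^{1/2},$$
so that $|\rho|=|y-x|$. This change of variable is smooth through $t=0$, with inverse
$$t=\rho-\tfrac18\rho^3|\mathrm{II}(\omega,\omega)|^2+O(\rho^4).$$
For $\rho>0$ the volume element is $\rho^{d-1}\mathcal J\,d\rho\,d\omega$, where
$$\mathcal J=(t/\rho)^{d-1}\,\partial_\rho t\,\det(I+\nabla\Gamma^T\nabla\Gamma)^{1/2}=1+O(\rho^2).$$
Both $y$ and $\mathcal J$ are invariant under $(\rho,\omega)\mapsto(-\rho,-\omega)$. Thus, for smooth $\psi$,
$$\rho\mapsto\int\psi(y)\,\mathcal J\,d\omega\quad\text{is smooth and even.}\tag{11}$$

Let $\tau_{xy}:T_y\to T_x$ be parallel transport along the short geodesic. With $z=(y-x)/r$, define
$$DU(x,y)=U(x)-\tau_{xy}U(y),\qquad \mathcal K(x,y)=\frac{|\mathcal M|\,\eta(|x-y|/s)}{\kappa\eta_0s^{d+2}},$$
$$L_sU(x)=\int\mathcal K\,DU\,d\mu(y),\qquad \bar\Sigma_x=\frac{|\mathcal M|}{r^d}\int K(|z|)zz^Td\mu(y).$$
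We also need the constants
$$c_0=\frac1d\int_{\mathbb R^d} K|z|^2,\qquad \alpha=\frac{\int_{\mathbb R^d} K|z|^4}{2d(d+2)},\qquad \varsigma^2=\frac{2\int_{\mathbb R^d} K^2|z|^4}{d(d+2)}.$$
In this notation, $\beta_n=\alpha\sqrt m\,r^2/\varsigma$.

**Lemma 1.** The following hold.

1. $\int\eta(|x-y|/s)d\mu(y)=\eta_0s^d(1+O(s^2))/|\mathcal M|$, and $\bar\Sigma_x=c_0P_x+O(r^2)$.
2. $\bar\Sigma_x^\circ=-\alpha r^2W_x^\circ+O(r^4)$.
3. For smooth $U$, $|L_sU-LU|(x)\le Cs^2\sum_{j\le4}\sup_{B(x,s)}|\nabla^jU|$.

*Proof.* For part 1, use $\mathcal J=1+O(\rho^2)$ and $(y-x)(y-x)^T\mathcal J=\rho^2\omega\omega^T+O(\rho^3)$. By (11), the last remainder is $O(\rho^4)$ after integration in $\omega$.

For part 2, let $A_a$ be the shape operators for an orthonormal normal basis, and put $Q=\sum_aA_a^2$. Then $W_x=\sum_a(\operatorname{tr}A_a)A_a$. The tangent block of $(y-x)(y-x)^T$ is $t^2\omega\omega^T$, and
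$$\frac{t^2\mathcal J}{\rho^2}=1+\rho^2\Big(\frac12\omega^TQ\omega-\frac{d+4}8\sum_a(\omega^TA_a\omega)^2\Big)+O(\rho^3).$$
For uniform $\omega$, the fourth and sixth moments give
$$\mathbb E[\omega\omega^T(\omega^TQ\omega)]^\circ=\frac{2Q^\circ}{d(d+2)},\qquad \mathbb E[\omega\omega^T(\omega^TA\omega)^2]^\circ=\frac{(4(\operatorname{tr}A)A+8A^2)^\circ}{d(d+2)(d+4)}.$$
The terms in $Q$ cancel, leaving $-\rho^2W_x^\circ/(2d(d+2))$. By (11) the averaged remainder is $O(\rho^4)$. Integration in $\rho$ proves part 2.

For part 3, apply (11) to $DU(x,\cdot)$. Since $\exp_x^{-1}y=\rho\omega+O(\rho^3)$, the spherical mean of $DU\,\mathcal J$ has quadratic term $\rho^2LU(x)/(2d)$. Its terms of order $0$, $1$ and $3$ vanish. Taylor's theorem and the definition of $\kappa$ give the claim. ∎

#### Step 2. The sampling event

Let $\mu_n$ be the empirical measure. Consider the sets $A$ obtained by intersecting a closed ball or spherical shell in $\mathbb R^p$ with at most $d$ closed half-spaces. This class has finite VC dimension. The relative deviation inequalities of Vapnik and Chervonenkis [14, Theorem 5.1] give an event $\mathcal G_n$, of probability at least $1-1/n$, on which
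$$|\mu_n(A)-\mu(A)|\le C\Big(\sqrt{\mu(A)\log n/n}+\log n/n\Big)\quad\text{for all such }A.\tag{12}$$
Until the end of Step 4 we work on $\mathcal G_n$, unless stated otherwise.

Put $[\psi]_{x,\rho}=\max_{j\le d}\rho^j\sup_{B(x,2d\rho)}|\nabla^j\psi|$. For $\rho\in\{s,r\}$, $\chi\in\{\eta,K,\mathbf 1_{[0,1]}\}$, every $x$ and every smooth $\psi$,
$$\Big|\int\chi(|x-y|/\rho)\psi(y)\,d(\mu_n-\mu)(y)\Big|\le C\gamma\rho^d[\psi]_{x,\rho}.\tag{13}$$
To see this, write $\chi(t)=\chi(1)\mathbf 1_{t\le1}-\int_0^1\chi'(b)\mathbf 1_{t\le b}\,db$. In the graph coordinates $u\in[-\rho,\rho]^d$, apply the fundamental theorem of calculus to $\psi$ in each variable. This expresses $\psi$ as a signed mixture, of total mass at most $C[\psi]_{x,\rho}$, of indicators of intersections of at most $d$ half-spaces. Now apply (12) to sets of measure $O(\rho^d)$.

Choose a maximal $s/20$-separated set $\{y_a\}\subset\mathcal M$. Take a smooth partition of unity $\psi_a$ supported in $B_a=B(y_a,s/10)$, with $|\nabla^j\psi_a|\le C_js^{-j}$. Each $B_a$ meets a bounded number of the others and, by (12), contains between $cns^d$ and $Cns^d$ samples.

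Write $U^*(x)=[U]_{x,s}$. The rescaled Sobolev inequality gives
$$U^*(x)^2\le Cs^{-d}\sum_{j\le2d}s^{2j}\int_{B(x,4ds)}|\nabla^jU|^2d\mu.$$
Each of the measures $\pi=\mu$, $\mu_n$, $s^d\sum_a\delta_{y_a}$ gives mass $O(s^d)$ to balls of radius $4ds$. Hence
$$\|U^*\|_{L^2(\pi)}\le C\sum_{j\le2d}s^j\|U\|_{H^j}.\tag{14}$$
On $\mathcal V=\operatorname{span}\{\phi_k:\lambda_k\le s^{-2}\}$ we have $\|U\|_{H^{j+l}}\le Cs^{-j}\|U\|_{H^l}$. Therefore
$$\|(\nabla^lU)^*\|_{L^2(\pi)}\le C\|U\|_{H^l},\qquad U\in\mathcal V,\quad l\le4.\tag{15}$$

For $\Lambda\ge1$, the same Sobolev inequality at scale $c\Lambda^{-1/2}$ gives $|U(x)|^2\le C\Lambda^{d/2}\|U\|^2$ on the span of the $\phi_k$ with $\lambda_k\le\Lambda$. By duality,
$$\sum_{\lambda_k\le\Lambda}|\phi_k(x)|^2\le C\Lambda^{d/2}.\tag{16}$$

#### Step 3. Estimated tangent spaces and transports

Put $\hat P_i=O_iO_i^T$, $\theta_i=\|\hat P_i-P_i\|$ and $\Lambda_i=O_i^T\Sigma_iO_i$. We use the identity $\|P-P'\|=\|P^\perp P'\|$ for orthogonal projections of equal rank.

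**Lemma 2.** For any sample such that
$$\|\Sigma_i-c_0P_i\|\le c_0/4,\tag{17}$$
we have
$$\theta_i\le C\|P_i^\perp\Sigma_i\|\le Cr,\qquad \|O_i-\bar O_i\|\le C\theta_i,\qquad P_i\Sigma_iP_i=\bar O_i\Lambda_i\bar O_i^T+O(\theta_i^2).$$
On $\mathcal G_n$, (17) holds for all $i$, and $\theta_i\le C\zeta$.

*Proof.* The first $d$ eigenvalues of $\Sigma_i$ are at least $3c_0/4$, and the others are at most $c_0/4$. The identity $O_i=\Sigma_iO_i\Lambda_i^{-1}$ gives $\theta_i\le C\|P_i^\perp\Sigma_i\|$. Since $|P_i^\perp z_{ij}|\le Cr|z_{ij}|$ for the terms in (5), we have $\|P_i^\perp\Sigma_i\|\le Cr\operatorname{tr}\Sigma_i\le Cr$.

Next, $P_iO_i=\bar O_i(O_i^TP_iO_i)^{1/2}=\bar O_i+O(\theta_i^2)$. This gives the second claim. The third follows from $\Sigma_i=O_i\Lambda_iO_i^T+\hat P_i^\perp\Sigma_i\hat P_i^\perp$. Finally, on $\mathcal G_n$, (13) and Lemma 1 give $\Sigma_i=c_0P_i+O(\zeta)$. ∎

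**Lemma 3.** On $\mathcal G_n$, if $|x_i-x_j|\le s$, then $\hat\tau_{ij}=\bar O_iO_{ij}\bar O_j^T$ satisfies $\|\hat\tau_{ij}-\tau_{x_ix_j}\|\le Cs\zeta$.

*Proof.* We first show that $\|\hat P_i-\hat P_j\|\le Cs$. If $r\le s$, this follows from Lemma 2.

Suppose $s<r$. Put $a_k=x_k-x_i$, $b_k=x_k-x_j$ and $K_{ik}=K(|z_{ik}|)$. By (12), at most $Cnr^{d-1}s$ samples satisfy $\big||a_k|-r\big|\le s$. Using Lipschitz continuity for the other samples, we get $\sum_k|K_{ik}-K_{jk}|\le Cnr^{d-1}s$. Moreover,
$$mr^2(\Sigma_i-\Sigma_j)=\sum_k(K_{ik}-K_{jk})b_kb_k^T+\sum_kK_{ik}\big[(a_k-b_k)a_k^T+b_k(a_k-b_k)^T\big].$$
In the non-zero terms, $|\hat P_j^\perp b_k|\le Cr^2$ and $|\hat P_j^\perp(a_k-b_k)|\le Crs$. Thus $\|\hat P_j^\perp(\Sigma_i-\Sigma_j)\|\le Cs$. The matrix $X=\hat P_j^\perp O_i$ satisfies
$$X\Lambda_i-\Sigma_j\hat P_j^\perp X=\hat P_j^\perp(\Sigma_i-\Sigma_j)O_i.$$
The eigenvalue bounds in Lemma 2 give $\|X\|\le Cs$, as claimed.

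Now put $E_i=\hat P_i^\perp P_i$ and $G_i=(I-E_i^TE_i)^{-1/2}$. The matrix $G_i$ commutes with $P_i$, and $O_i\bar O_i^T=\hat P_iP_iG_i$. We have $\|E_i\|\le C\zeta$ and $\|E_i-E_j\|\le Cs$, so $\|G_i-G_j\|\le Cs\zeta$.

Expand $P_i(\hat P_i+\hat P_i^\perp)(\hat P_j+\hat P_j^\perp)P_j$. The two mixed terms are $O(s\zeta)$, and therefore
$$P_i\hat P_i\hat P_jP_j=P_iP_j-E_i^TE_j+O(s\zeta)=G_i^{-2}P_iP_j+O(s\zeta).$$
Multiplying by $G_i$ on the left and $G_j$ on the right gives
$$\bar O_i(O_i^TO_j)\bar O_j^T=G_i^{-1}P_iG_jP_j+O(s\zeta)=P_iP_j+O(s\zeta).$$
The polar factor is Lipschitz near the isometries. Hence $\hat\tau_{ij}$ is within $Cs\zeta$ of the polar factor of $P_iP_j:T_{x_j}\to T_{x_i}$.

That polar factor is $\tau_{x_ix_j}+O(s^3)$. Indeed, a parallel frame $O(t)$ along the geodesic satisfies $O^TO'=0$, so
$$O(0)^TO(t)=I-\tfrac12t^2O'(0)^TO'(0)+O(t^3).$$
Up to $O(t^3)$, this matrix is symmetric and positive definite. Since $s^2\le\zeta$, the lemma follows. ∎

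#### Step 4. Filters in operator norm

From now on, identify $f_i$ with $\bar O_if_i\in T_{x_i}$. This preserves $\|\cdot\|_n$, replaces $O_{ij}$ by $\hat\tau_{ij}$, and gives $(\Omega F)_i=F(x_i)$.

Put $\bar w=n\eta_0s^d/|\mathcal M|$. By (13) and Lemma 1, $\deg(i)=\bar w(1+O(\zeta))$. Consequently
$$\bar w\operatorname{ndeg}(i)=1+O(\zeta),\qquad \frac{\bar w\tilde w_{ij}}{\kappa s^2}=\frac{\mathcal K(x_i,x_j)}n(1+O(\zeta)).$$
Define
$$\langle f,v\rangle_*=\frac1n\sum_i\bar w\operatorname{ndeg}(i)\,f_i\cdot v_i,\qquad \mathcal B(f,v)=\langle(1+L_n)f,v\rangle_*,$$
$$\mathcal B_0(f,v)=\langle f,v\rangle_n+\frac12\iint\mathcal K\,Df\cdot Dv\,d\mu_nd\mu_n,\qquad \|v\|_1^2=\mathcal B_0(v,v).$$
The form $\mathcal B$ is obtained from $\mathcal B_0$ by multiplying the weights by $1+O(\zeta)$ and replacing $\tau$ by $\hat\tau$. Since $\int\mathcal K\,d\mu_n(y)\le Cs^{-2}$, Lemma 3 and Cauchy–Schwarz give
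$$|\mathcal B(f,v)-\mathcal B_0(f,v)|\le C\zeta\|f\|_1\|v\|_1,\qquad \|v\|_1\le Cs^{-1}\|v\|_n.\tag{18}$$
Let $S$ be the restriction of $\Omega$ to $\mathcal V$.

**Lemma 4.** For $U,V\in\mathcal V$ and every discrete signal $v$,
$$|\langle SU,SV\rangle_*-\langle U,V\rangle|\le C\zeta\|U\|\|V\|,\tag{19}$$
$$|\mathcal B(SU,SV)-\langle(1+L)U,V\rangle|\le C\zeta\|U\|_{H^1}\|V\|_{H^1}+Cs^2\|U\|_{H^2}\|V\|_{H^2},\tag{20}$$
$$|\mathcal B(SU,v)|\le C(1+\zeta/s)\|U\|_{H^2}\|v\|_n.\tag{21}$$
Moreover, every $v$ can be written as $v=SV+v'$ with $V\in\mathcal V$, $\|V\|_{H^1}\le C\|v\|_1$ and $\|v'\|_n\le Cs\|v\|_1$.

*Proof.* For (19), apply (13) to $\psi_aU\cdot V$, sum over $a$, and use (15). The weights in $\langle\cdot,\cdot\rangle_*$ add a relative error $O(\zeta)$.

Since $DU(x,x)=0$ and $\tau$ is smooth,
$$[DU(x,\cdot)]_{x,s}\le Cs\big(U^*+(\nabla U)^*\big)(x).$$
In particular $\|SU\|_1\le C\|U\|_{H^1}$. On symmetric functions, the measure $\mu_n\otimes\mu_n-\mu\otimes\mu$ agrees with $(\mu_n+\mu)\otimes(\mu_n-\mu)$. Apply (13) in the second variable and (15) in the first, and treat the term without differences as in (19). This gives
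$$|\mathcal B_0(SU,SV)-\langle(1+L_s)U,V\rangle|\le C\gamma\|U\|_{H^1}\|V\|_{H^1}.$$

Let $R=(1+L)^{-1}$, and let $E$ be the compression of $L_s-L$ to $\mathcal V$. Lemma 1 and (15) give $\|ER^2\|\le Cs^2$. The operator $RER$ is symmetric and similar to $ER^2$, so $\|RER\|\le Cs^2$. Together with (18), this proves (20).

For (21), let $\xi_i=\int\mathcal K(x_i,y)DU(x_i,y)\,d\mu_n(y)$, so that $\mathcal B_0(SU,v)=\langle SU+\xi,v\rangle_n$. By (13), (15) and Lemma 1,
$$\|\xi\|_n\le\|SLU\|_n+Cs^2\|U\|_{H^4}+C\gamma s^{-1}\|U\|_{H^1}\le C(1+\zeta/s)\|U\|_{H^2}.$$
The two inequalities in (18) now give (21).

For the decomposition, regard $v_i$ as a vector in $\mathbb R^p$. On edges, $|v_i-v_j|\le|Dv(x_i,x_j)|+Cs|v_j|$. Since $\eta\ge c$ on $[0,1/2]$,
$$\frac1{n^2s^d}\sum_{|x_i-x_j|\le s/2}|v_i-v_j|^2\le Cs^2\|v\|_1^2.$$
Let $\bar v_a$ be the mean of the $v_i$ over $x_i\in B_a$. Jensen's inequality gives $s^d\sum_a|\bar v_a|^2\le C\|v\|_n^2$ and
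$$s^d\sum_{B_a\cap B_b\ne\emptyset}|\bar v_a-\bar v_b|^2+\frac1n\sum_a\sum_{x_i\in B_a}|v_i-\bar v_a|^2\le Cs^2\|v\|_1^2.$$

Put $V_0(x)=P_x\sum_a\psi_a(x)\bar v_a$. Then $\|v-\Omega V_0\|_n\le Cs\|v\|_1$. On $B_b$, for $j\ge1$, we have $\nabla^j\sum_a\psi_a\bar v_a=\sum_a\nabla^j\psi_a\,(\bar v_a-\bar v_b)$. Hence $\|V_0\|_{H^j}\le Cs^{1-j}\|v\|_1$ for $1\le j\le2d$.

Let $V$ be the orthogonal projection of $V_0$ onto $\mathcal V$. The same bounds hold for $V$ and $V_0-V$, and $\|V_0-V\|\le s\|V_0\|_{H^1}$. By (14), $\|\Omega(V_0-V)\|_n\le Cs\|v\|_1$. ∎

**Lemma 5.** Let $h$ be regular and $\ell=\max(s,r)$. On $\mathcal G_n$, every discrete signal $f$ satisfies
$$\Big\|h(L_n)f-h(\infty)f-\sum_{\lambda_k\le\ell^{-2}}h_0(\lambda_k)\langle f,S\phi_k\rangle_nS\phi_k\Big\|_n\le C\zeta\|f\|_n.\tag{22}$$

*Proof.* Let $R_n=(1+L_n)^{-1}$, and let $S^*$ be the adjoint of $S$ for $\langle\cdot,\cdot\rangle_*$. Put $U=RS^*f$ and $e=R_nf-SU$. By (19), $\|U\|_{H^2}\le C\|f\|_n$. For $V\in\mathcal V$,
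$$\mathcal B(e,SV)=\langle(1+L)U,V\rangle-\mathcal B(SU,SV),$$
which is the quantity bounded in (20).

Decompose $e=SV+v'$ by Lemma 4. Apply (20) to the first part, using $s\|V\|_{H^2}\le C\|V\|_{H^1}$. Apply (21) to $\mathcal B(e,v')=\langle f,v'\rangle_*-\mathcal B(SU,v')$. We obtain
$$\mathcal B(e,e)\le C(s+\zeta)\|f\|_n\|e\|_1.$$
By (18), $\|e\|_1\le C(s+\zeta)\|f\|_n$. Using (20) once more, now with $V=U$,
$$|\langle e,f\rangle_*|=|\mathcal B(e,e)+\mathcal B(e,SU)|\le C\zeta\|f\|_n^2.$$
The operator $R_n-SRS^*$ is self-adjoint, so its norm is at most $C\zeta$.

By (19), $S_0=S(S^*S)^{-1/2}$ is an isometry within $C\zeta$ of $S$. Write $h_0(\lambda)=g(1/(1+\lambda))$, where $g(0)=0$. Then $g(S_0RS_0^*)=S_0g(R)S_0^*$.

Extend $g$ to a $2\pi$-periodic $C^2$ function. Its Fourier coefficients satisfy $\sum_j|j||\hat g_j|<\infty$, and $\|e^{\mathrm ijA}-e^{\mathrm ijA'}\|\le|j|\|A-A'\|$ for self-adjoint $A,A'$. It follows that
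$$\|h_0(L_n)-Sh_0(L)S^*\|\le C\zeta.$$
For $\lambda>\ell^{-2}$ we have $|h_0(\lambda)|\le C\ell^2\le C\zeta$, so those frequencies can be dropped. Replacing $\langle\cdot,\cdot\rangle_*$ by $\langle\cdot,\cdot\rangle_n$ multiplies each $f_i$ by $1+O(\zeta)$. This proves (22). ∎

#### Step 5. The law of one frame

We no longer restrict to $\mathcal G_n$. Let $\nu_{n,x}$ be the conditional law of $\bar O_1$ given $x_1=x$, and let $\mathcal W_1,\mathcal W_2$ denote Wasserstein distances. We use two published results.

- **Bonis [15, Theorem 1].** For i.i.d. centered vectors $X_j$ in a fixed dimension, with identity covariance, the $\mathcal W_2$ distance from $n^{-1/2}\sum_{j\le n}X_j$ to the standard Gaussian is at most $C(\mathbb E|X_1|^4/n)^{1/2}$.
- **Wongkew [16].** For a real algebraic set of codimension $k$ and $0<t\le1$, the part of its $t$-neighborhood inside any unit ball has volume at most $Ct^k$. The constant depends only on the ambient dimension and the degrees of the defining equations.

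**Lemma 6.** Put $\delta_n=m^{-1/2}+(1+\beta_n)r^2$. For every finite $\beta$, uniformly in $x$,
$$\mathcal W_1(\nu_{n,x},\nu_x^\beta)\le C\delta_n\sqrt{\log(2+1/\delta_n)}+C|\beta_n-\beta|.$$
Under the conditions on $\beta_n$ and $W_x$ in Theorem 1(a), $\mathcal W_1(\nu_{n,x},\nu_x^\beta)\to0$ for almost every $x$.

*Proof.* Condition on $x_1=x$ and drop the index $1$. Then $\mathbb E\Sigma=(1-1/n)\bar\Sigma_x$. With $\Xi=P^\perp(\Sigma-\mathbb E\Sigma)$, independence gives
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|^2\le C/m,\qquad \mathbb E\|\Xi\|^2\le Cr^2/m.$$
Thus the event $\mathcal E$ that (17) holds has probability at least $1-C/m$. If $d=1$, the frame is uniform on two points given $\mathcal E$, and the lemma follows. Assume $d\ge2$.

*Gaussian approximation.* The variables $X_j=K(|z_{1j}|)(z_{1j}z_{1j}^T)^\circ$, $j\ge2$, are i.i.d. and bounded, and they are non-zero with probability $O(r^d)$. For traceless symmetric $A$ of unit Frobenius norm, Step 1 gives
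$$\frac nm\mathbb E\langle A,X_j\rangle^2=\int_{\mathbb R^d}K(|z|)^2(z^TAz)^2dz+O(r^2)=\varsigma^2+O(r^2).$$
Also $(n/m)\|\mathbb EX_j\|^2=O(r^{d+4})$. Hence $\sqrt m\,\Sigma^\circ/\varsigma$ has covariance $I+O(r^2+1/n)$.

After centering and normalizing to identity covariance, $X_j$ has fourth moment $O(r^{-d})$. Bonis's theorem and Lemma 1(2) therefore give
$$\mathcal W_2\big(\sqrt m\,\Sigma^\circ/\varsigma,\ Z_n\big)\le C\delta_n,\qquad Z_n=Z-\beta_nW_x^\circ.$$

The frame $\bar O$ is an ordered eigenframe of $Y=\sqrt m(\bar O\Lambda\bar O^T)^\circ/\varsigma$. On $\mathcal E$, Lemmas 1 and 2 give $\theta\le C(r^2+\|\Xi\|)$ and $\|\Xi\|\le Cr$. Thus
$$\|Y-\sqrt m\,\Sigma^\circ/\varsigma\|\le C\sqrt m\,\theta^2\le C\sqrt m\,(r^4+r\|\Xi\|).$$
Consequently there is a coupling, independent of the column signs, with
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|Y-Z_n\|^2\big]\le C\delta_n^2.\tag{23}$$

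*From matrices to frames.* Let $\mathrm{gap}$ be the smallest spacing between eigenvalues of $Z_n$. The traceless symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. If $\mathrm{gap}\le t$, then $Z_n$ is within distance $t$ of this set. Apply Wongkew's bound on a lattice covering by unit balls, and sum against the Gaussian density. This gives
$$\mathbb P(\mathrm{gap}\le t)\le Ct^2,$$
uniformly in the mean of $Z_n$.

By Weyl's inequality, the $a$-th column $o_a$ of $\bar O$ satisfies $|(Z_n-\lambda_a(Z_n))o_a|\le2\|Y-Z_n\|$. Up to signs, $\bar O$ is therefore within $C\|Y-Z_n\|/\mathrm{gap}$ of the ordered eigenframe of $Z_n$. Match the signs before randomizing them, and then apply the same fair signs to both frames. For $\delta_n<1$, Cauchy–Schwarz gives
$$\mathcal W_1(\nu_{n,x},\nu_x^{\beta_n})\le\frac Cm+C\delta_n^2+C\delta_n\big(\mathbb E[\mathrm{gap}^{-2}\mathbf 1_{\mathrm{gap}>\delta_n}]\big)^{1/2}\le C\delta_n\sqrt{\log(2+1/\delta_n)}.$$
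For $\delta_n\ge1$ the final bound is trivial. The total variation distance between $Z-\beta_nW_x^\circ$ and $Z-\beta W_x^\circ$ is at most $C|\beta_n-\beta|$. This proves the inequality in the lemma, and convergence for finite $\beta$.

*The case $\beta_n\to\infty$.* Every weak limit point of $\nu_x^{\beta_n}$ is supported on the ordered eigenframes of $-W_x$. It is also invariant under the orthogonal maps commuting with $W_x$. Hence $\nu_x^{\beta_n}\to\nu_x^\infty$. If $\beta_nr^2\to0$, then $\delta_n\to0$ and we are done.

In all cases $\delta_n/\beta_n\to0$, so (23) gives $Y/\beta_n\to-W_x^\circ$ in probability. If $W_x$ has simple spectrum, the eigenframes converge up to signs. The signs are fair, so again $\nu_{n,x}\to\nu_x^\infty$. ∎

#### Step 6. Averaging over the frames

Frames at distant points are not independent, because the total number of samples is fixed. We control their dependence with Witsenhausen's theorem [17]: if independent pairs $(\xi_j,\xi_j')$ each have maximal correlation at most $\varrho$, then
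$$|\operatorname{Cov}(X,X')|\le\varrho\,(\operatorname{Var}X\operatorname{Var}X')^{1/2}$$
for all square-integrable functions $X$ of $(\xi_j)_j$ and $X'$ of $(\xi_j')_j$.

**Lemma 7.** For a frame bundle signal $\Phi$, put $F_n(x)=\int O\Phi(x,O)\,d\nu_{n,x}(O)$ and $c_k=\langle\Omega\Phi,\Omega\phi_k\rangle_n$. Then
$$\mathbb Ec_k=\langle F_n,\phi_k\rangle,\qquad \operatorname{Var}c_k\le Cr^d\int b_\Phi^2|\phi_k|^2d\mu.\tag{24}$$
If $\Phi$ is a lift, $r^d$ can be replaced by $1/n$.

*Proof.* Put $a=b_\Phi|\phi_k|$ and
$$Y_i=\big(\bar O_i\Phi(x_i,\bar O_i)-F_n(x_i)\big)\cdot\phi_k(x_i).$$
Then $\mathbb E[Y_i\mid x_i]=0$ and $|Y_i|\le2a(x_i)$. The variable $c_k-n^{-1}\sum_iY_i$ is an i.i.d. average with the stated mean and with variance at most $\|a\|^2/n$. For lifts, $Y_i=0$.

In general, condition on $x_1=x$ and $x_2=y$, with $|x-y|>2r$. The conditional mean of $Y_1$ is the same for all $y\notin B(x,r)$, and its integral over all $y$ is zero. It is therefore $O(r^da(x))$. Likewise, the conditional mean of $Y_2$ is $O(r^da(y))$.

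For $j\ge3$, let $\xi_j=x_j$ if $x_j\in B(x,r)$, and let $\xi_j$ be a fixed symbol otherwise. Define $\xi_j'$ in the same way using $B(y,r)$. Consider functions $X$ of $\xi_j$ and $X'$ of $\xi_j'$, shifted to vanish at that symbol. The balls are disjoint, so $XX'=0$ and $\operatorname{Cov}(X,X')=-\mathbb EX\,\mathbb EX'$. By Cauchy–Schwarz,
$$(\mathbb EX)^2\le\frac{\mu(B(x,r))}{1-\mu(B(x,r))}\operatorname{Var}X,$$
and similarly for $X'$. The pair thus has maximal correlation $O(r^d)$.

The variable $Y_1$ depends only on $(\xi_j)_j$ and the signs at node $1$. The variable $Y_2$ depends only on $(\xi'_j)_j$ and the signs at node $2$. The two sets of signs form one more independent pair, with maximal correlation zero. By Witsenhausen's theorem, the conditional covariance is $O(r^da(x)a(y))$. Hence
$$|\mathbb EY_1Y_2|\le C\iint\big(\mathbf 1_{|x-y|\le2r}+r^d\big)a(x)a(y)\,d\mu\,d\mu\le Cr^d\|a\|^2.$$
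Exchangeability and $1/n\le r^d$ complete the proof. ∎

#### Step 7. Filters and layers

For a random discrete signal $X$, write $\|X\|_{\mathcal G}^2=\mathbb E[\mathbf 1_{\mathcal G_n}\|X\|_n^2]$. Then $\|\Omega\Phi\|_{\mathcal G}\le\|b_\Phi\|$ and $\|\Omega F\|_{\mathcal G}\le\|F\|$. Put $d_n(x)=\mathcal W_1(\nu_{n,x},\nu_x^\beta)$, so that
$$|F_n-\mathsf A^\beta\Phi|\le Cb_\Phi d_n.$$

Let $h$ be regular, and apply (22) to $f=\Omega\Phi$. By (19) and (24), replacing each $c_k$ by its mean produces a squared error of at most
$$Cr^d\int b_\Phi^2\sum_{\lambda_k\le r^{-2}}\frac{|\phi_k|^2}{(1+\lambda_k)^2}\,d\mu\le Cr^{\min(d,4)}\log(2/r)\,\|b_\Phi\|^2.$$
The last inequality follows by summing (16) over dyadic frequency bands.

After this replacement, the sum in (22) is the sampling of $h_0(L)F_n$ truncated at frequency $\ell^{-2}$. This deterministic field is within $C\ell^2\|b_\Phi\|+C\|b_\Phi d_n\|$ of $h_0(L)\mathsf A^\beta\Phi$ in $L^2$. Comparing with (1), we find that
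$$\mathcal D_n(h,\Phi):=\|h(L_n)\Omega\Phi-\Omega h^\beta\Phi\|_{\mathcal G}$$
satisfies
$$\mathcal D_n(h,\Phi)\le C\Big(\zeta+r^{\min(d,4)/2}\sqrt{\log(2/r)}\Big)\|b_\Phi\|+C\|b_\Phi d_n\|.\tag{25}$$
For a lift we have $F_n=\mathsf A^\beta F^\sharp=F$, and the variance term is at most $C\|F\|^2/(ns^d)$. Therefore
$$\mathcal D_n(h,F^\sharp)\le C\zeta\|F\|.\tag{26}$$

By (1) and (2), all signals in the FNN satisfy $\|b_{\Phi_l^q}\|\le CM$, uniformly in $\beta$, where $M=1+\sum_q\|F^q\|$. Let $e_l=\sum_q\|f_l^q-\Omega\Phi_l^q\|_{\mathcal G}$. On $\mathcal G_n$, we have $\|h(L_n)f\|_n\le2\|h\|_\infty\|f\|_n$ and $\|O_i-\bar O_i\|\le C\zeta$. Using (2), we obtain
$$e_0\le C\zeta M,\qquad e_{l+1}\le C\Big(e_l+\zeta M+\sum_{u,q}\mathcal D_n(h_l^{u,q},\Phi_l^q)\Big).\tag{27}$$

*Part (a).* By Lemma 6 and dominated convergence, $\|b_\Phi d_n\|\to0$ for each fixed $\Phi$. Thus (25) gives $\mathcal D_n(h,\Phi)\to0$ for regular $h$. Regular filters are uniformly dense among settling filters. The expression inside $\mathcal D_n$ is linear in $h$ and has norm at most $C\|h\|_\infty\|b_\Phi\|$. Convergence therefore extends to settling filters. By (27), $e_N\to0$, and $\mathbb P(\mathcal G_n)\to1$ completes the argument.

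*Part (b).* Insert (25) and Lemma 6 into (27). Both $\log(2/r)$ and $\log(2+1/\delta_n)$ are $O(\log n)$, and $\sqrt{\log n/m}\le C\zeta$. Hence $e_N$ is at most $CM$ times the square bracket in (9). Markov's inequality gives the probability bound.

*Part (c).* All signals are lifts, so (26) and (27) give the rate. As in part (a), (26) implies $\mathcal D_n(h,F^\sharp)\to0$ for settling $h$, now with no condition on $\beta_n$.

Let $h$ be merely bounded and continuous. Both $1/(1+\lambda)$ and $h(\lambda)/(1+\lambda)$ are settling. For $F=RG$, it follows that in the norm $\|\cdot\|_{\mathcal G}$,
$$h(L_n)\Omega F=h(L_n)R_n\Omega G+o(1)=\Omega h(L)F+o(1).$$
The range of $R$ is dense and the operators are uniformly bounded, so this holds for every $F\in L^2$. Now apply (27). ∎

### B. Proof of Proposition 2

For part 1, put $G=h_1(L)F$ and let $\Phi$ be the limit given by Theorem 1. By (1), $O\Phi(x,O)$ equals $h_2(\infty)\,O\tanh(O^TG(x))$ plus a term independent of $O$. If $h_2(\infty)=0$, then $\Phi$ is a lift.

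Suppose $h_2(\infty)\ne0$. For $v\in T_x$ of length $t>0$, the quantity $v\cdot O\tanh(O^Tv)$ takes both values $t\tanh t$ and $\sqrt2\,t\tanh(t/\sqrt2)$. These differ by strict concavity. Thus $O\Phi(x,O)$ is not constant in $O$ wherever $G(x)\ne0$.

For finite $\beta$, the law $\nu_x^\beta$ has full support. For any $V\in L^2$, Lemma 6 and dominated convergence give
$$\mathbb E\|\Omega\Phi-\Omega V\|_n^2\to\iint|O\Phi(x,O)-V(x)|^2\,d\nu_x^\beta\,d\mu>0.$$
The variables on the left are uniformly integrable, since they are dominated by the i.i.d. averages $n^{-1}\sum_i(b_\Phi+|V|)^2(x_i)$. They therefore cannot tend to zero in probability. Since $\|f-\Omega\Phi\|_n\to0$ in probability, neither can $\|f-\Omega V\|_n$.

For part 2, take $h_1=1$, $h_2(\lambda)=e^{-\lambda}$, and a measurable unit eigenvector field $F$ of $W$. By Proposition 1, the limit is $e^{-L}\bar\sigma^\beta(F)$. For $\beta=\infty$, we have $F\cdot\bar\sigma^\infty(F)=\tanh1$. For finite $\beta$, put $c=O^TF$ with $O\sim\nu_x^\beta$. Then
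$$F\cdot\bar\sigma^\beta(F)=\mathbb E\sum_ac_a\tanh c_a>\tanh1,$$
because $|c|=1$, the law has full support, and $t\tanh t>t^2\tanh1$ for $0<|t|<1$. Since $e^{-L}$ is injective, the limits differ. ∎
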